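# An exponential lower bound for operator-independent Tikhonov regularization of quasi-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Wang proved a weak convergence theorem for a double inertial subgradient extragradient method when the operator is quasi-monotone and has no zero in the feasible set $C$, and a strong convergence theorem when it is strongly pseudo-monotone. In this paper, we determine the cost of passing from the first class to the second by adding a Tikhonov term. The term is Lipschitz, may be nonlinear, and must serve all quasi-monotone $L$-Lipschitz operators whose norm on $C$ is at least $m$. Let $C$ be a bounded closed convex subset of a real Hilbert space, not contained in a line. As $L/m\to\infty$, the least ratio of the size of the term to the modulus it produces is $\exp(\Theta(a(C)L^2/m^2))$, where $a(C)$ is the supremum of the areas of the planar sections of $C$. For finite-dimensional $C$, the ratio is $\exp((\tau(C)+o(1))L^2/m^2)$, where $\tau(C)$ is the extinction time of $C$ under minimum curvature flow. For planar $C$, this constant is the area divided by $2\pi$.

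## 1. Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $A:H\to H$ a continuous operator. The variational inequality problem asks for $v\in C$ with
$$\langle Av,y-v\rangle\ge0,\quad\forall y\in C.\tag{1}$$
We write $S_D$ for the set of Minty solutions, that is, the points $v\in C$ with $\langle Ay,y-v\rangle\ge0$ for all $y\in C$.

The subgradient extragradient method for (1) is due to Censor, Gibali and Reich [5], and Yao, Iyiola and Shehu [19] equipped it with two inertial steps. Li and Wang [16] studied the version
$$\begin{cases}z_n=x_n+\delta_n(x_n-x_{n-1}),\quad w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nAw_n),\\ x_{n+1}=(1-\alpha_n)z_n+\alpha_nP_{T_n}(w_n-\lambda_nAy_n),\end{cases}\tag{2}$$
where $T_n$ is a half-space containing $C$ and $\lambda_n$ is adaptive. Besides conditions on the parameters, they assume that $S_D\neq\emptyset$, that $A$ is $L$-Lipschitz, and that
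$$x_n\rightharpoonup v,\quad\liminf_{n\to\infty}\|Ax_n\|=0\quad\Longrightarrow\quad Av=0.\tag{3}$$
Their Theorem 3.6 gives weak convergence if $A$ is quasi-monotone on $H$ and has no zero in $C$. Their Theorem 4.1 gives strong convergence if $A$ is strongly pseudo-monotone.

For monotone operators, theorems of these two kinds are linked by the Browder–Tikhonov regularization [4],
$$A_\varepsilon x=Ax+\varepsilon(x-x_0),\quad x_0\in C.$$
It produces the modulus $\varepsilon$ and changes $A$ on $C$ by at most $\varepsilon\operatorname{diam}C$. Thanh Hao [18] studied this regularization for pseudo-monotone operators. Tam, Yao and Yen [17] showed that it can destroy pseudo-monotonicity, and Khanh [13] examined the affine case. These works concern the linear term. We know of no earlier lower bound that covers nonlinear terms.

The hypotheses of [16] supply a natural parameter for this question. If $C$ is bounded, then (3), weak compactness and the absence of zeros give $m:=\inf_C\|A\|>0$. For $k>0$, let $\mathcal Q_k$ be the class of operators that are quasi-monotone and $L$-Lipschitz on $H$ and satisfy $\|A\|\ge m>0$ on $C$, with $L/m\le k$.

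Call a Lipschitz map $R:C\to H$ a **$k$-regularizer** if, for each $A\in\mathcal Q_k$, there are arbitrarily small $\varepsilon>0$ such that $A+\varepsilon R$ is $\varepsilon$-strongly pseudo-monotone on $C$. Put
$$\Pi_k(C)=\inf\Big\{\sup_C\|R\|:\ R\text{ is a }k\text{-regularizer}\Big\}.$$
This is the least perturbation per unit of modulus that carries the whole class into the setting of the strong convergence theorem.

**Our contributions.** Let $C$ be bounded and not contained in a line, and let $a(C)$ be the supremum of the areas of its planar sections.

- We characterize the Lipschitz terms that preserve quasi-monotonicity throughout $\mathcal Q_k$ (Theorem 3.3).
- In every Hilbert space, we prove that
$$\Pi_k(C)\ge\frac1k\sqrt{e^{k^2a(C)/\pi}-1},\quad\forall k>0.$$
As $k\to\infty$, the exponent is optimal up to an absolute factor (Theorem 4.4).
- For finite-dimensional $C$, we prove that $k^{-2}\log\Pi_k(C)$ converges to the extinction time of $C$ under minimum curvature flow (Theorem 5.3). This flow was studied by Larsson and Ruf [15], following the planar work of Kohn and Serfaty [14].

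The lower bounds use only operators that satisfy all the hypotheses of [16, Theorem 3.6]. They apply to terms that may depend on $C$ and $k$, but not on $A$. We make no claim about perturbations tailored to one operator, or about the complexity of other methods.

Several tools are classical. Lemma 3.1 is a quantitative form of the first-order condition for generalized monotonicity [8]. Exponential convexification goes back to Fenchel; see [2]. Lemma 4.1 follows Aleksandrov's method [11, Section 9.1], and Lemma 4.3 uses Angenent's oval [1]. Section 5 uses half-relaxed limits [3], perturbed test functions [9] and Perron's method [7].

Section 2 collects definitions and cited results. Section 3 describes the regularizers. Section 4 contains the bounds in Hilbert space, Section 5 the exact exponent, and Section 6 two examples.

## 2. Preliminaries

From now on, $C$ is bounded, closed, convex and not contained in a line. Let $\Delta$ be its diameter and $H_0$ the closed span of $C-C$. After a translation, $C\subset H_0$. Area is denoted by $|\cdot|$, and $\operatorname{osc}u=\sup u-\inf u$.

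**Definition 2.1.** An operator $B$ is

(i) *quasi-monotone* on a set if $\langle Bx,y-x\rangle>0$ implies $\langle By,y-x\rangle\ge0$ for $x,y$ in that set;

(ii) *$\eta$-strongly pseudo-monotone* on a set if $\langle Bx,y-x\rangle\ge0$ implies $\langle By,y-x\rangle\ge\eta\|y-x\|^2$ for $x,y$ in that set. For $\eta=0$, this means *pseudo-monotone*.

**Definition 2.2.** A *barrier* for $C$ is a $C^2$ function $u$ on a neighbourhood of $C$ in $H_0$, with $\nabla u$ and $D^2u$ bounded on $C$, such that for some $\beta\ge0$,
$$\langle D^2u(x)h,h\rangle\ge1-2\beta|\langle\nabla u(x),h\rangle|,\quad\forall x\in C,\ h\in H_0,\ \|h\|=1.\tag{4}$$
Let $\tau(C)$ be the infimum of $\operatorname{osc}_Cu$ over all barriers.

The function $\|x\|^2/2$ is a barrier, so $\tau(C)<\infty$. Rescaling gives $\tau(\lambda C)=\lambda^2\tau(C)$.

For a function $U$ on an open subset of $\mathbb R^d$, let $\bar J^+U(x)$ be the set of limits of $(\nabla\phi_i(x_i),D^2\phi_i(x_i))$, where $\phi_i\in C^2$, $U-\phi_i$ has a local maximum at $x_i$, and $(x_i,U(x_i))\to(x,U(x))$. Define $\bar J^-U(x)$ in the same way with minima.

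**Lemma 2.3.** ([7, Theorem 3.2]) Let $U$ be upper semicontinuous, $W$ lower semicontinuous, and $\varphi\in C^2$. Suppose that $U(x)-W(y)-\varphi(x-y)$ has an interior local maximum at $(\hat x,\hat y)$. Put $p=\nabla\varphi(\hat x-\hat y)$ and $Z=D^2\varphi(\hat x-\hat y)$. Then there are symmetric matrices $X\preceq Y$, of norm at most $(1+2\|Z\|)^2$, with $(p,X)\in\bar J^+U(\hat x)$ and $(p,Y)\in\bar J^-W(\hat y)$.

**Lemma 2.4.** ([10, 12]; see also [6, Theorem 0.2]) Let $\Omega\subset\mathbb R^2$ be a bounded convex domain whose boundary is smooth and positively curved. The arrival time $w$ of the curve shortening flow of $\partial\Omega$ belongs to $C^2(\Omega)$ and satisfies $0\le w\le|\Omega|/(2\pi)$. At every point, including the critical point, $\langle D^2w\,h,h\rangle=-1$ for all unit vectors $h\perp\nabla w$.

**Lemma 2.5.** ([15, Theorem 1.1 and Lemma 1.9]) Let $C\subset\mathbb R^d$, $d\ge2$. For $x\in C$, let $V(x)$ be the supremum of the times $t$ for which some continuous martingale $X$, with $X_0=x$ and $\operatorname{tr}\langle X\rangle_s\equiv s$, stays in $C$ during $[0,t]$ almost surely. Then $V$ is a bounded viscosity solution in $\operatorname{int}C$ of $F(\nabla V,D^2V)=1$, where
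$$F(p,Z)=\inf\{-\tfrac12\langle Zh,h\rangle:\ \|h\|=1,\ h\perp p\}.$$
In particular, $F^*(\nabla\phi,D^2\phi)\ge1$ at every interior local minimum of $V_*-\phi$, for $\phi\in C^2$. Here $F^*$ and $V_*$ are the upper and lower semicontinuous envelopes.

In [15], $V$ is the arrival time of the flow whose normal velocity is half the smallest principal curvature. We take the velocity equal to that curvature, so the *extinction time* of $C$ is $\frac12\sup_CV$.

## 3. Regularizers

For a Lipschitz map $R:C\to H$ and numbers $k>0$, $\eta\ge0$, we consider the following condition.

$(\mathrm G_{k,\eta})$ For every $x\in C$ and every unit vector $h$, the function $g(t)=\langle R(x+th),h\rangle$ satisfies
$$g'(t)\ge\eta+2k|g(t)|\quad\text{for almost every }t\text{ with }x+th\in C.$$

This condition implies that $R$ is monotone, and strongly monotone if $\eta>0$.

**Lemma 3.1.** Let $A\in\mathcal Q_k$, $x\in C$ and $\|h\|=1$. Then $\alpha(t)=\langle A(x+th),h\rangle$ satisfies $\alpha'\ge-2k|\alpha|$ for almost every $t$ with $x+th\in C$.

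*Proof.* By moving $x$, it suffices to treat $t=0$, assuming that $\alpha'(0)$ exists. Put $\nu=Ax/\|Ax\|$, $s=\langle\nu,h\rangle$, $h_0=h-s\nu$ and $y=x+th_0$, where $t>0$.

For $\rho>0$ we have $\langle Ax,y+\rho\nu-x\rangle>0$. Applying quasi-monotonicity and letting $\rho\to0$, we get $\langle Ay,h_0\rangle\ge0$. Hence
$$\alpha(t)-\alpha(0)=\langle A(x+th)-Ay,h\rangle+\langle Ay,h_0\rangle+s\langle Ay-Ax,\nu\rangle\ge-2Lt|s|.$$
Since $|s|\le|\alpha(0)|/m$, the result follows. ∎

The next construction shows that the constant $2k$ cannot be reduced.

**Lemma 3.2.** Let $x_0\in H$, let $h,\nu$ be orthonormal, and let $c\in\mathbb R$, $0<\gamma<1$. There is an operator $A:H\to H$, the product of a positive function and a monotone Lipschitz operator, such that $A$ is $(|c|+\gamma)$-Lipschitz, $\|A\|\ge1-\gamma$ on $H$, and
$$Ax_0=\nu,\qquad\langle A(x_0+v),v\rangle=(1+2c\langle v,h\rangle)\langle v,\nu\rangle\tag{5}$$
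for all small $v\in\operatorname{span}\{h,\nu\}$.

*Proof.* It suffices to work in $\mathbb R^2$ with $x_0=0$, $h=e_1$, $\nu=e_2$, and then compose with the orthogonal projection onto this plane. Write $r=\|z\|$, $e=z/r$ and $Jz=(z_2,-z_1)$. Let $[t]_0^b=\min\{b,\max\{0,t\}\}$. For small $\omega>0$, put $r_2=\omega$, $r_1=\omega e^{-1/\omega}$, and
$$\chi=[\omega\log(r_2/r)]_0^1,\qquad\zeta=[\omega\log(r_1/r)]_0^1,\qquad\psi=\omega[r-r_1/2]_0^{r_2}.$$
Define
$$M(z)=e_2+c\chi(r)Jz+|c|\psi(r)e,\qquad A(z)=(1+2cz_1\zeta(r))M(z).$$
Near $0$ we have $A(z)=(1+2cz_1)(e_2+cJz)$, which gives (5).

Almost everywhere,
$$D(\chi Jz)=\chi J+r\chi'(Je)e^T,\qquad D(\psi e)=\psi'ee^T+\frac\psi r(I-ee^T).$$
The symmetric part of the first matrix vanishes outside the annulus $r_1<r<r_2$, and is at least $-\frac\omega2I$ on it. The second matrix lies between $0$ and $\omega I$, and is at least $\frac\omega2I$ on the annulus. Therefore $M$ is monotone.

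Uniformly on $\mathbb R^2$, we have $M=e_2+O(\omega)$ and $1+2cz_1\zeta=1+O(\omega)$. Also $|r\chi'|,|r\zeta'|\le\omega$. Thus
$$DA=c\begin{pmatrix}0&\chi\\2\zeta-\chi&0\end{pmatrix}+O(\omega).$$
Since $0\le\zeta\le\chi\le1$, the displayed matrix has norm at most $1$. A sufficiently small $\omega$ gives all the assertions. ∎

These operators are quasi-monotone on $H$ and satisfy (3) vacuously. They have $S_D\ne\emptyset$, because a continuous monotone operator has a Minty solution on $C$. So they satisfy the hypotheses of [16, Theorem 3.6]. They belong to $\mathcal Q_k$ when $|c|<k$ and $\gamma$ is small.

**Theorem 3.3.** Let $R:C\to H$ be Lipschitz, $k>0$ and $\eta\ge0$.

(i) If $(\mathrm G_{k,\eta})$ holds, then $A+\varepsilon R$ is $\frac{\varepsilon\eta}{1+2k\Delta}$-strongly pseudo-monotone on $C$ for all $A\in\mathcal Q_k$ and all $\varepsilon>0$.

(ii) Suppose that for each $A\in\mathcal Q_k$ there are arbitrarily small $\varepsilon>0$ such that $B=A+\varepsilon R$ satisfies
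$$\langle Bx,y-x\rangle>0\ \Longrightarrow\ \langle By,y-x\rangle\ge\varepsilon\eta\|y-x\|^2,\quad\forall x,y\in C.\tag{6}$$
Then $(\mathrm G_{k,\eta})$ holds. In particular, every $k$-regularizer satisfies $(\mathrm G_{k,1})$.

*Proof.* (i) On a segment of $C$ starting at $x$, put $b=\alpha+\varepsilon g$. By Lemma 3.1,
$$b'\ge\varepsilon\eta-2k(|\alpha|-\varepsilon|g|)\ge\varepsilon\eta-2k|b|.$$
If $b(0)\ge0$, comparison with the corresponding differential equation gives
$$b(t)\ge\varepsilon\eta\,\frac{1-e^{-2kt}}{2k}\ge\frac{\varepsilon\eta t}{1+2kt}.$$
Multiply by $t$ and use $t\le\Delta$.

(ii) First let $x_0$ lie in the relative interior of a triangle in $C$, and let $h,\nu$ be an orthonormal basis of the directions of its plane. Put $g(t)=\langle R(x_0+th),h\rangle$. For $|c|<k$, take $A\in\mathcal Q_k$ from Lemma 3.2.

Fix a small $t>0$ and a number $\sigma>-g(0)$, and put $v=h+\varepsilon\sigma\nu$. For small $\varepsilon$, we have $x_0+tv\in C$ and
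$$\langle Bx_0,v\rangle=\varepsilon(\sigma+g(0))+O(\varepsilon^2)>0.$$
By (5) and (6), along a sequence $\varepsilon\to0$,
$$(1+2ct)\sigma+\langle R(x_0+tv),v\rangle\ge\eta t.$$
Letting $\varepsilon\to0$ and then $\sigma\downarrow-g(0)$, we obtain $g(t)-g(0)\ge t(\eta+2cg(0))$. Since $c\in(-k,k)$ is arbitrary, $g'(0)\ge\eta+2k|g(0)|$ whenever the derivative exists. Hence
$$g(t_2)-g(t_1)\ge\int_{t_1}^{t_2}(\eta+2k|g|)\,dt\tag{7}$$
on every segment in the relative interior of a triangle in $C$. Every segment of $C$ is a side of such a triangle, so (7) holds on it by continuity. ∎

**Remark 3.4.** Taking $\eta=0$, we see that $\varepsilon R$ preserves quasi-monotonicity on $C$ throughout $\mathcal Q_k$, for all $\varepsilon>0$, exactly when $(\mathrm G_{k,0})$ holds. For the classical term $Rx=x-x_0$ with $x_0\in C$, this means $\sup_C\|x-x_0\|\le1/(2k)$. No map is a $k$-regularizer for all $k$.

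**Remark 3.5.** The proof of [16, Theorem 4.1] uses Lipschitz continuity on $H$. It uses strong pseudo-monotonicity only between points of $C$, and does not use (3). It therefore applies to (2) with the operator $A+\varepsilon R\circ P_C$, whenever $A\in\mathcal Q_k$ and $R$ satisfies $(\mathrm G_{k,\eta})$ with $\eta>0$.

## 4. Lower and upper bounds

**Lemma 4.1.** Let $R$ satisfy $(\mathrm G_{k,1})$. Let $\Omega\subset C$ be a two-dimensional convex set, and $P$ the orthogonal projection onto the directions of its plane. If $0\le r_1\le\|PR\|\le r_2$ on $\Omega$, then
$$\log\frac{1+k^2r_2^2}{1+k^2r_1^2}\ge\frac{k^2|\Omega|}\pi.$$

*Proof.* Regard $G=PR|_\Omega$ as a map in $\mathbb R^2$. It is Lipschitz and strongly monotone, hence injective. At an interior point of differentiability, write the symmetric part of $DG$ as $I+S$. Choose an orthonormal basis in which $G=\|G\|e_1$ at that point. The integrated form (7) of $(\mathrm G_{k,1})$ gives
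$$\langle Sv,v\rangle\ge2k\|v\|\,|\langle G,v\rangle|\ge2k\|G\|\,|v_1v_2|,\quad\forall v\in\mathbb R^2.$$
Thus $S\succeq0$ and $\sqrt{S_{11}S_{22}}\ge|S_{12}|+k\|G\|$. Hence $\det S\ge k^2\|G\|^2$.

The determinant of a real $2\times2$ matrix is at least that of its symmetric part. So $\det DG\ge1+k^2\|G\|^2$ almost everywhere. By the area formula,
$$|\Omega|\le\int_\Omega\frac{\det DG}{1+k^2\|G\|^2}\,dx=\int_{G(\Omega)}\frac{dp}{1+k^2\|p\|^2}\le\frac\pi{k^2}\log\frac{1+k^2r_2^2}{1+k^2r_1^2}.\qquad∎$$

**Lemma 4.2.** Let $u$ be a barrier with constant $\beta$ and $\inf_Cu=0$. Put $\Lambda=(k+\beta)^2+1$. Then
$$R=\Lambda(1+2k\Delta)e^{\Lambda u}\nabla u$$
is a $k$-regularizer.

*Proof.* For the map $e^{\Lambda u}\nabla u$, put $q=\langle\nabla u,h\rangle$. By (4),
$$g'-2k|g|\ge e^{\Lambda u}\big(1-2(k+\beta)|q|+\Lambda q^2\big)\ge e^{\Lambda u}\Big(1-\frac{(k+\beta)^2}\Lambda\Big)\ge\frac1\Lambda.$$
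Thus $R$ satisfies $(\mathrm G_{k,1+2k\Delta})$, and Theorem 3.3(i) applies. ∎

**Lemma 4.3.** We have $\tau(C)\le\frac94a(C)$. If $C$ is two-dimensional, then $\tau(C)\le|C|/(2\pi)$.

*Proof.* Take two points of $C$ at distance $\delta>0$. Let $\rho>0$ be the supremum of the distances from points of $C$ to the line through them. Then $\rho\le\Delta$, and considering triangles gives $\rho\delta/2\le a(C)$.

Use coordinates $(s,y)$ along and orthogonal to this line, with $|s|\le\Delta/2$ and $\|y\|\le\rho$ on $C$. Define
$$u(s,y)=\rho^2\big(\log\cosh(s/\rho)-\log\cos(\|y\|/\rho)\big).$$
This function is smooth for $\|y\|<\pi\rho/2$. For a unit vector $h=(h_1,h')$, put
$$q_1=h_1\tanh(s/\rho),\qquad q_2=\langle h',y/\|y\|\rangle\tan(\|y\|/\rho),$$
with $q_2=0$ when $y=0$. Then $\langle\nabla u,h\rangle=\rho(q_1+q_2)$. Using $\tan t\ge t$ and $|q_1|\le1$, we get
$$\langle D^2u\,h,h\rangle\ge1-q_1^2+q_2^2=1+(q_1+q_2)^2-2q_1(q_1+q_2)\ge1-2|q_1+q_2|.$$
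So $u$ is a barrier with $\beta=1/\rho$. Since $-\log\cos1<5/8$,
$$\operatorname{osc}_Cu\le\tfrac12\rho\Delta+\tfrac58\rho^2\le\tfrac98\rho\Delta\le\tfrac94a(C)\Delta/\delta.$$
Let $\delta\to\Delta$.

If $C$ is two-dimensional, take $\Omega\supset C$ and $w$ as in Lemma 2.4, with $|\Omega|$ close to $|C|$. For $\gamma>0$, put $u=-(1+\gamma)w$. On the compact set $C\times\{\|h\|=1\}$, the continuous function $\langle D^2u\,h,h\rangle-1$ is positive wherever $\langle\nabla u,h\rangle=0$. Hence (4) holds for large $\beta$, and $\tau(C)\le(1+\gamma)|\Omega|/(2\pi)$. Let $\gamma\to0$ and $|\Omega|\to|C|$. ∎

**Theorem 4.4.** Let $C$ be a bounded closed convex subset of a real Hilbert space, not contained in a line. Then
$$\Pi_k(C)\ge\frac1k\sqrt{e^{k^2a(C)/\pi}-1},\quad\forall k>0,\tag{8}$$
and
$$\frac{a(C)}{2\pi}\le\liminf_{k\to\infty}\frac{\log\Pi_k(C)}{k^2}\le\limsup_{k\to\infty}\frac{\log\Pi_k(C)}{k^2}\le\tau(C)\le\frac94a(C).\tag{9}$$
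If $C$ is two-dimensional, the limit exists and equals $\tau(C)=|C|/(2\pi)$.

*Proof.* A $k$-regularizer satisfies $(\mathrm G_{k,1})$ by Theorem 3.3(ii). Apply Lemma 4.1 to the planar sections of $C$, with $r_1=0$ and $r_2=\sup_C\|R\|$. This gives (8) and the first inequality in (9). The remaining assertions follow from Lemmas 4.2 and 4.3. ∎

A similar bound holds for a single perturbation, so the obstruction does not come from the linear dependence on $\varepsilon$.

**Corollary 4.5.** Let $L,\eta>0$ and $0<\varepsilon<m$. Let $E:C\to H$ be Lipschitz with $\|E\|\le\varepsilon$ on $C$. Suppose that $A+E$ is $\eta$-strongly pseudo-monotone on $C$ for every quasi-monotone $L$-Lipschitz $A:H\to H$ with $\inf_H\|A\|\ge m$. Then
$$\eta\le\frac{\varepsilon\kappa}{\sqrt{e^{\kappa^2a(C)/\pi}-1}},\qquad\text{where }\kappa=\frac Lm\sqrt{1-\frac{\varepsilon^2}{m^2}}.$$

*Proof.* Consider a segment of $C$ starting at $x_0$ with unit direction $v$, and put $g(t)=\langle E(x_0+tv),v\rangle$. Let $|c|<L/m$, and choose $m'>m$ with $m'|c|<L$. Choose orthonormal $h,\nu$ whose span contains $v$, with $m'\langle v,\nu\rangle=-g(0)$. Then $|\langle v,h\rangle|\ge\sqrt{1-\varepsilon^2/m^2}$.

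For small $\gamma$, the hypothesis applies to $m'$ times the operator of Lemma 3.2. By (5), for small $t>0$,
$$g(t)-(1+2ct\langle v,h\rangle)g(0)\ge\eta t.$$
Both signs of $c$ are allowed. Letting $|c|\to L/m$ shows that $E/\eta$ satisfies $(\mathrm G_{\kappa,1})$. Now apply Lemma 4.1. ∎

## 5. The exact exponent

In this section, $H_0=\mathbb R^d$ with $d\ge2$, and $0\in\operatorname{int}C$. Call a bounded upper semicontinuous function $U$ on $\operatorname{int}C$ a *subsolution* if the following hold whenever $\phi\in C^2$ and $U-\phi$ has a local maximum at $x$:

(S1) if $\nabla\phi(x)\ne0$, then $\langle D^2\phi(x)h,h\rangle\ge1$ for all unit vectors $h\perp\nabla\phi(x)$;

(S2) if $\nabla\phi(x)=0$, then $D^2\phi(x)\ne0$.

**Lemma 5.1.** Let $\theta=\liminf_{k\to\infty}k^{-2}\log\Pi_k(C)$. There is a subsolution $U$ with $0\le U\le\theta$.

*Proof.* By (9), $0<\theta<\infty$. Let $k\to\infty$ along a sequence realizing $\theta$, and take $k$-regularizers of supremum norm at most $2\Pi_k(C)$. Project their values onto $H_0$ and mollify at scale $1/k$.

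Both operations preserve the norm bound and $(\mathrm G_{k,1})$, the latter because the absolute value is convex. We obtain smooth maps $R_k$, on convex sets exhausting $\operatorname{int}C$, with
$$\langle DR_kv,v\rangle\ge\|v\|^2+2k\|v\|\,|\langle R_k,v\rangle|,\quad\forall v\in\mathbb R^d.\tag{10}$$
Define
$$U_k=\frac1{2k^2}\log(1+k^2\|R_k\|^2),\qquad U(x)=\limsup_{k\to\infty,\ y\to x}U_k(y).$$
Then $U$ is upper semicontinuous and $0\le U\le\theta$. Fix $x_0\in\operatorname{int}C$. Along a subsequence, choose $x_k\to x_0$ with $U_k(x_k)\to U(x_0)$.

*Step 1: proof of (S2).* Let $\Omega_k$ be a closed planar sector with vertex $x_k$, small radius $\rho$, half-angle $\pi/3$ and axis $R_k(x_k)$. If this vector is zero, take any axis. By monotonicity, $\|PR_k\|\ge\frac12\|R_k(x_k)\|$ on $\Omega_k$. Since $|\Omega_k|=\pi\rho^2/3$, Lemma 4.1 gives
$$\max_{\Omega_k}U_k\ge U_k(x_k)+\frac{\rho^2}6-\frac{\log2}{k^2}.$$
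Hence $\max_{\|x-x_0\|\le\rho}U(x)\ge U(x_0)+\rho^2/6$ for all small $\rho$. This proves (S2).

*Step 2: the direction of $R_k$.* Suppose that (S1) fails at $x_0$ for some $\phi$ and $h$. Put
$$p=\nabla\phi(x_0),\qquad\nu=p/\|p\|,\qquad\gamma=\langle D^2\phi(x_0)h,h\rangle<1.$$
Adding to $\phi$ a constant and a positive multiple of $\|x-x_0\|^2$, we may assume that $0<\gamma<1$ and $U(x_0)=\phi(x_0)$, and that $U<\phi$ elsewhere on a closed ball $\mathcal B$ around $x_0$. Shrink $\mathcal B$ so that $\partial_\nu\phi>0$ on it.

Since $U\ge0$ and $p\ne0$, we have $\phi(x_0)>0$. Therefore
$$\|R_k(x_k)\|=\exp\big(k^2(\phi(x_0)+o(1))\big).\tag{11}$$
Put $e_k=R_k(x_k)/\|R_k(x_k)\|$ and $y_k=x_k-\rho(\nu-e_k/2)$, where $\rho>0$ is small and fixed. Since $\langle p,\nu-e_k/2\rangle\ge\|p\|/2$ and $U\le\phi$ on $\mathcal B$,
$$\limsup_kU_k(y_k)\le\phi(x_0)-\rho\|p\|/4.$$
Thus $\|R_k(y_k)\|=o(\|R_k(x_k)\|)$. Monotonicity between $x_k$ and $y_k$ now gives
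$$\langle R_k(x_k),\nu\rangle\ge\big(\tfrac12-o(1)\big)\|R_k(x_k)\|.\tag{12}$$

*Step 3: proof of (S1).* Put $b=\gamma/\|p\|$. On $\mathcal B$, define
$$\xi=h-\frac{\partial_h\phi}{\partial_\nu\phi}\,\nu,\qquad h_\pm=\pm\xi+\frac bk\nu,\qquad w_\pm=\langle R_k,h_\pm\rangle.$$
We have $\xi(x_0)=h$, $\langle\nabla\phi,\xi\rangle=0$ and $D\xi(x_0)h=-b\nu$. All derivatives of $\xi$ are parallel to $\nu$. Consequently
$$\langle\nabla\phi,h_\pm\rangle=\frac bk\partial_\nu\phi,\qquad(Dh_\pm)h_\pm=-b_\pm\nu,\qquad w_++w_-=\frac{2b}k\langle R_k,\nu\rangle,\tag{13}$$
where $b_\pm=b_\pm(x,k)\to b$ as $x\to x_0$ and $k\to\infty$.

Maximize $e^{-k^2\phi(z)}w_\sigma(z)$ over $z\in\mathcal B$ and $\sigma\in\{+,-\}$, and let $(z_k,\sigma)$ be a maximizer. By (11)–(13), the maximum is at least $e^{-o(k^2)}$. On the other hand, $|w_\pm|=O(e^{k^2U_k})$ uniformly on $\mathcal B$. So $\liminf(U_k-\phi)(z_k)\ge0$, which forces $z_k\to x_0$.

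For large $k$, the point $z_k$ is interior, and both $w_\sigma$ and $b_\sigma$ are positive there. By maximality and (13), $\langle R_k,\nu\rangle\le kw_\sigma/b$ at $z_k$. The derivative of $e^{-k^2\phi}w_\sigma$ along $h_\sigma$ vanishes at $z_k$. With (10) and (13), this yields
$$kb\,(\partial_\nu\phi)\,w_\sigma=\langle DR_kh_\sigma,h_\sigma\rangle-b_\sigma\langle R_k,\nu\rangle\ge k\Big(2\|h_\sigma\|-\frac{b_\sigma}b\Big)w_\sigma.$$
Divide by $kw_\sigma$ and let $k\to\infty$. We obtain $\gamma=b\|p\|\ge1$, a contradiction. ∎

**Lemma 5.2.** Every subsolution satisfies $\operatorname{osc}U\ge\tau(C)$.

*Proof.* Normalize $\inf U=0$, put $\theta=\sup U$, and suppose that $\theta<\tau(C)$. Choose $\lambda\in(0,1)$ with $\theta<\lambda^3\tau(C)$.

Each point of $\partial C$ lies outside some closed ball whose interior contains $\lambda C$. By compactness, finitely many such balls $\bar B(c_i,\rho_i)$ have an intersection $G$ with $\lambda C\subset\operatorname{int}G$ and $G\subset\operatorname{int}C$. The function
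$$\ell(x)=\tfrac12\max_i(\|x-c_i\|^2-\rho_i^2)$$
is nonpositive on $G$ and vanishes on $\partial G$.

*Step 1: an auxiliary function.* For $K>0$, let $\mathcal F_K$ consist of the continuous functions $f:G\to(0,1]$ with
$$f(x+v)+f(x-v)\ge2\cosh(\sqrt K\|v\|)f(x)\quad\text{whenever }x\pm v\in G.\tag{14}$$
For continuous $f$, this is equivalent to $f''\ge Kf$ in the sense of distributions along every line parametrized by arc length. One direction follows by letting $v\to0$, and the other by mollification and variation of constants. Thus (14) is a local property, and for $C^2$ functions it means $D^2f\succeq KfI$. It is also preserved by suprema. In particular, $e^{K\ell}\in\mathcal F_K$.

Let $f_K=\sup\mathcal F_K$. This function satisfies (14) and is convex, hence continuous in $\operatorname{int}G$. Since $e^{K\ell}\le f_K\le1$, it is continuous at $\partial G$ too. Put $u_K=K^{-1}\log f_K$. Then $\ell\le u_K\le0$, and (14) gives $u_K<0$ in $\operatorname{int}G$.

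Mollifying $f_K$ gives a smooth $f$ near $\lambda C$ with $D^2f\succeq KfI$. The function $u=K^{-1}\log f$ satisfies
$$\langle D^2u\,h,h\rangle\ge1-K\langle\nabla u,h\rangle^2\quad\text{for unit }h.$$
It is therefore a barrier for $\lambda C$, with values in $[\min_Gu_K,0]$. Hence
$$\min_Gu_K\le-\lambda^2\tau(C).\tag{15}$$

We also claim that, for $y\in\operatorname{int}G$,
$$(q,Z)\in\bar J^-u_K(y)\ \Longrightarrow\ \min_{\|h\|=1}\big(\langle Zh,h\rangle+K\langle q,h\rangle^2\big)\le1.\tag{16}$$
By continuity of this minimum, it suffices to consider the derivatives of a $C^2$ function $\psi$ touching $u_K$ from below at $y$. Suppose that the minimum exceeds $1$, and put $\tilde\psi=\psi-\delta_1\|x-y\|^2+\delta_2$.

Choose $\delta_1>0$ small, then a small ball around $y$, and then $\delta_2>0$ small. On that ball, $\tilde\psi<0$ and $D^2e^{K\tilde\psi}\succeq Ke^{K\tilde\psi}I$. Near its boundary, $\tilde\psi<u_K$. Replacing $f_K$ on the ball by $\max\{f_K,e^{K\tilde\psi}\}$ gives a member of $\mathcal F_K$ that exceeds $f_K$ at $y$. This contradiction proves (16).

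*Step 2: comparison.* Choose $\rho>0$ such that the closed $\rho$-neighbourhood $G'$ of $G$ lies in $\operatorname{int}C$. Fix $N$ with $N\rho^4/4>-\min_G\ell$. Let $(\hat x,\hat y)$ maximize
$$U(x)-\lambda u_K(y)-\frac N4\|x-y\|^4\quad\text{on }G'\times G.$$
By (15), the maximum is at least $\lambda^3\tau(C)>\theta$. Hence $\hat y\notin\partial G$, and $z=\hat x-\hat y$ satisfies $\|z\|<\rho$. So both points are interior.

Use $\phi(x)=\frac N4\|x-\hat y\|^4$ as a test function for $U$. By (S2), $z\ne0$. By (S1), $N\|z\|^2\ge1$. Thus $p=N\|z\|^2z$ satisfies $\|p\|\ge N^{-1/2}$.

Lemma 2.3 provides matrices $X\preceq Y$, bounded independently of $K$, with
$$(p,X)\in\bar J^+U(\hat x),\qquad(p/\lambda,Y/\lambda)\in\bar J^-u_K(\hat y).$$
Since $p\neq0$, (S1) passes to the limit and gives $\langle Xv,v\rangle\ge\|v\|^2$ for $v\perp p$. By (16), some unit vector $h$ satisfies
$$\langle Yh,h\rangle+\frac K\lambda\langle p,h\rangle^2\le\lambda.$$
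The bounds on $Y$ and $p$ show that $h$ is within $O(K^{-1/2})$ of $p^\perp$. Therefore
$$1-O(K^{-1/2})\le\langle Xh,h\rangle\le\langle Yh,h\rangle\le\lambda,$$
which is impossible for large $K$. ∎

**Theorem 5.3.** Let $C\subset H$ be a compact convex set of finite dimension at least two. Then
$$\lim_{k\to\infty}\frac{\log\Pi_k(C)}{k^2}=\tau(C).$$
Moreover, $\tau(C)=\frac12\sup_CV$ is the extinction time of $C$ under minimum curvature flow in its affine hull.

*Proof.* Lemmas 5.1 and 5.2 show that the lower limit is at least $\tau(C)$. By (9), the upper limit is at most $\tau(C)$.

The function $F$ of Lemma 2.5 is continuous where $p\ne0$, and $F^*(0,0)=0$. So $-V_*/2$ is a subsolution. Since $V\ge0$, Lemma 5.2 gives $\tau(C)\le\frac12\sup V$.

Conversely, let $u$ be a barrier and $K>\beta^2$. By (4), $f=e^{Ku}$ satisfies $D^2f\succeq(K-\beta^2)fI$ on $C$. Suppose that a martingale $X$ as in Lemma 2.5 stays in $C$ during $[0,t]$ almost surely. By Itô's formula, $e^{-(K-\beta^2)s/2}f(X_s)$ is a submartingale on this interval. Hence
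$$(K-\beta^2)t/2\le K\operatorname{osc}_Cu.$$
Letting $K\to\infty$ and taking the infimum over $u$ gives $\frac12\sup V\le\tau(C)$. ∎

## 6. Examples

We evaluate the bounds on the two feasible sets used in [16, Section 5]. The statements concern the class $\mathcal Q_k$ on these sets, rather than the particular operators tested there.

**Example 6.1.** Let $C=[1,10]^4$. The section $\{(s,s,t,t):1\le s,t\le10\}$ has area $162$. Already for $L/m\le1$, (8) gives
$$\Pi_1(C)\ge\sqrt{e^{162/\pi}-1}>10^{11}.$$
For monotone operators, the classical term centred at the midpoint of $C$ achieves the ratio $9$.

**Example 6.2.** Let $C$ be the unit ball of $L^2[0,1]$. Then $a(C)=\pi$, and $\|x\|^2/2$ is a barrier with $\beta=0$. By (8) and Lemma 4.2,
$$\frac1k\sqrt{e^{k^2}-1}\le\Pi_k(C)\le(1+k^2)(1+4k)\,e^{(1+k^2)/2}.$$
Thus $\log\Pi_k(C)=k^2/2+O(\log k)$ as $k\to\infty$. A multiple of $e^{(1+k^2)\|x\|^2/2}x$ is optimal among all $k$-regularizers, up to a factor polynomial in $k$.
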